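\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KC}{\mathcal{K}_{\mathcal{C}}(\mathbb{R})}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sg}{sg}

\begin{document}

\title{On bias and exact unbiasedness in linear regression\\ for interval-valued data in $\KC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Li showed that least squares is asymptotically unbiased in the set-arithmetic regression of a random interval on one interval predictor, and they raised the problem of correcting its bias. We treat $n$ observations and $p$ predictors in a well-conditioned design. The worst-case bias of least squares has exact order $p/\sqrt n$, so asymptotic unbiasedness holds uniformly if and only if $p=o(\sqrt n)$. For $p$ up to a constant fraction of $n$, we construct an estimator that is exactly unbiased at every parameter value, for all independent centered errors. Under a variance bound alone, it is exponentially close, as the signal grows, to the oracle least squares estimator that knows the signs of the coefficients. A lower bound for all unbiased estimators shows that the order of the exponent cannot be improved. We deduce a necessary and sufficient condition for unbiased estimation at the oracle risk.
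\end{abstract}

\section{Introduction}
Linear models in which both the response and the predictors are intervals have a large literature; see \cite{Diamond90,Gil02,Gil07,GR07,Neto08,Blanco11,Blanco12,SunLi,SunRalescu,Bao}. The model that follows interval arithmetic most closely is nonlinear in its coefficients, and its least squares estimate (LSE) is biased. In this paper we determine the order of this bias, remove it completely, and quantify the variance that its removal must cost.

Let $\KC$ be the space of non-empty compact intervals with Minkowski addition and scalar multiplication. Write $X=[X^c-X^r,X^c+X^r]$ in terms of its center and radius. Then $aX+b$ has center $aX^c+b$ and radius $|a|X^r$. For a weight $w>0$, distances are measured by
\[
 \delta_w^2(X,Y)=(X^c-Y^c)^2+w(X^r-Y^r)^2
\]
(see \cite{Trutschnig}). The case $w=1$ is the $L_2$ distance between support functions, which is the metric used in \cite{SunLi}.

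One line of research gives the centers and the radii their own slopes, as in the center and range method \cite{Neto08}, the model M \cite{Blanco11}, and the affine model of Sun and Ralescu \cite{SunRalescu}. Without positivity constraints, least squares is then linear and unbiased \cite[Corollary 1]{SunRalescu}. When the two slopes really are $a$ and $|a|$, however, this discards information. With one predictor, regression on the centers alone has $1+wS^r/S^c$ times the variance attainable when the sign of $a$ is known. Here $S^c,S^r$ are the sample variances of the predictor's centers and radii, and $w$ is the ratio of the center error variance to the radius error variance.

A second line of research, begun by Diamond \cite{Diamond90} and given a probabilistic form in \cite{Gil07,GR07}, keeps the link between the slopes. Blanco-Fern\'andez et al.\ \cite{Blanco12} considered several predictors and a constrained estimator. They observed asymptotic unbiasedness in simulations and left the theory open. Sun and Li \cite{SunLi} dropped the requirement that the residuals be Hukuhara differences. Their main result \cite[Theorem 4]{SunLi} is that the LSE is asymptotically unbiased when there is one predictor. It gives no rate, and they proposed bias correction as a topic for further work. For interval time series with many predictors, Bao et al.\ \cite{Bao} established consistency and oracle properties of penalized estimators. We know of no earlier estimator in the model of \cite{SunLi} that is both exactly unbiased and asymptotically as precise as the LSE.

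We strengthen the theorem of Sun and Li in three steps. First, we extend it to $p$ predictors and show that the worst-case bias has exact order $p/\sqrt n$ (Theorem \ref{thm:bias}). Second, in our main result, we replace asymptotic unbiasedness by exact unbiasedness (Theorem \ref{thm:main}). Suppose that $n\ge C_0p$, the error variances are at most $\sigma^2$, and the coefficients $a_j$ are nonzero. Then the mean squared distance from our estimator to the oracle that knows their signs is at most
\begin{equation}\label{intro-rate}
 \frac{C\sigma^2}{n}\sum_{j=1}^p\left(1+\frac{p\,a_j^2}{\sigma^2}\right)^{-cn/p}.
\end{equation}
For fixed $p$ and $a$ this decays exponentially in $n$, although the errors need only two moments. Third, over our class of designs no unbiased estimator can improve on (\ref{intro-rate}) except in the two constants, even if it is tuned to the true parameter (Theorem \ref{thm:lower}).

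The closest work on unbiased estimation is that of Jung et al.\ \cite{Jung} on a sparse vector in white Gaussian noise. They obtained exponential upper and lower bounds on the excess over the oracle variance. Their upper bound multiplies one coordinate by odd functions of the others, tuned to a given parameter value. We use the same product idea, but need a single estimator for all parameter values, unknown error laws and correlated designs. Andrews and Armstrong \cite{AA} combined exact unbiasedness with asymptotic efficiency in a Gaussian instrumental variables model with a known sign. Our construction also draws on sample splitting \cite{Schick}, medians of block estimates \cite{NY}, and the Fourier approach to unbiased estimation that goes back to Kolmogorov (see \cite{ZhouLi}). The lower bound combines the Hammersley--Chapman--Robbins argument \cite{Hammersley,CR} with the tilting method of Hansen \cite{Hansen}; see \cite{PP,LW} for the scope of that method.

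Section 2 sets up the model and the least squares estimates. Section 3 studies the bias of the LSE. The unbiased estimator is constructed in Section 4, and its optimality is the subject of Section 5. Section 6 contains concluding remarks. The proofs and the lemmas are collected in two appendices.

\section{The model}
\subsection{Model specification}
We observe intervals $Y_i$ and $X_{j,i}$, for $i=1,\dots,n$ and $j=1,\dots,p$, such that
\begin{align}
 Y_i^c&=b+\sum_{j=1}^pa_jX_{j,i}^c+\lambda_i,\label{mod-c}\\
 Y_i^r&=\mu+\sum_{j=1}^p|a_j|X_{j,i}^r+\eta_i.\label{mod-r}
\end{align}
This is the model of \cite{SunLi}, with the mean $\mu$ of the radius error written separately. All expectations are conditional on the predictors. We stack the centers and radii of the responses into $Y\in\R^{2n}$, and the errors into $\varepsilon\in\R^{2n}$. The condition on the errors is as follows.

\medskip\noindent
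\textbf{(E)} The pairs $(\lambda_i,\eta_i)$ are independent and centered, and all error variances are at most $\sigma^2$.
\medskip

The pairs need not be identically distributed, and $\lambda_i$ may depend on $\eta_i$. Condition (E) implies $\Cov(\varepsilon)\preceq2\sigma^2I$. Our upper bounds do not use the constraint $Y_i^r\ge0$, and our lower bounds respect it.

For $v\in\{c,r\}$, let $X_i^v=(X_{1,i}^v,\dots,X_{p,i}^v)^T$. Let $\overline{X^v}$ and $S^v$ be the sample mean and the sample covariance matrix of these vectors, with divisor $n$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Fix $\kappa\in(0,1/6]$ and $w\in[\kappa,1/\kappa]$. The condition on the design is as follows.

\medskip\noindent
\textbf{(D)} For $v\in\{c,r\}$ and all $i,j$: \ $\kappa I\preceq S^v\preceq\kappa^{-1}I$, \ $(\overline{X_j^v})^2\le\kappa^{-1}$, \ and \ $\|X_i^v-\overline{X^v}\|^2\le p/\kappa$.
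\medskip

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

The following example will be used to show sharpness. For $n\ge2p$, take disjoint sets $I_1,\dots,I_p\subset\{1,\dots,n\}$ of size $\lfloor n/(2p)\rfloor$, and put
\begin{equation}\label{example}
 X_{j,i}^c=\sqrt p\,\ind\{i\in I_j\},\qquad X_{j,i}^r=1+X_{j,i}^c.
\end{equation}
With $q_0=p|I_1|/n\in[1/4,1/2]$, every eigenvalue of $S^c=S^r$ is $q_0$ or $q_0(1-q_0)$. The means are at most $3/2$, and $\|X_i^v-\overline{X^v}\|^2\le p+1/4$. Hence (D) holds.

\subsection{Least squares estimates}
The LSE $(\hat a,\hat b,\hat\mu)$ is any measurable minimizer of
\[
 L(a,b,\mu)=\sum_{i=1}^n\left[\left(Y_i^c-b-\langle a,X_i^c\rangle\right)^2+w\left(Y_i^r-\mu-\langle|a|,X_i^r\rangle\right)^2\right],
\]
where $|a|$ is taken coordinatewise. It is convenient to estimate $\theta=(a,|a|)\in\R^{2p}$, and we write $\hat\theta=(\hat a,|\hat a|)$. To any estimate $z=(z^c,z^r)$ of $\theta$ we attach the intercept estimates
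\begin{equation}\label{intercepts}
 \overline{Y^c}-\langle z^c,\overline{X^c}\rangle\quad\text{for }b,\qquad
 \overline{Y^r}-\langle z^r,\overline{X^r}\rangle\quad\text{for }\mu.
\end{equation}
For $z=\hat\theta$ these are $\hat b$ and $\hat\mu$.

Define an orthonormal basis $\{e_j^\pm\}$ of $\R^{2p}$ by
\[
 \ell_j^\pm(z)=\langle e_j^\pm,z\rangle=(z_j^r\pm z_j^c)/\sqrt2 .
\]
The possible values of $\theta$ form the closed cone
\begin{equation}\label{cone}
 \Theta=\left\{z:\ \ell_j^+(z)\ge0,\ \ell_j^-(z)\ge0,\ \ell_j^+(z)\,\ell_j^-(z)=0\ \text{ for all }j\right\}.
\end{equation}
Assume (D). Let $\hat\theta_0=MY$ consist of the slopes of the two separate ordinary regressions, centers on centers and radii on radii, each with an intercept. We call it the center and range estimate. It satisfies $\hat\theta_0-\theta=M\varepsilon$ and $\|M\|^2\le1/(\kappa n)$. Put $G=\mathrm{diag}(S^c,wS^r)$ and $\|z\|_G^2=z^TGz$, so that $\kappa^2I\preceq G\preceq\kappa^{-2}I$. Eliminating the intercepts from $L$ shows that $\hat\theta$ minimizes $\|\hat\theta_0-z\|_G$ over $z\in\Theta$.

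\begin{definition}
For $s\in\{-1,0,1\}^p$, let $V_s=\{z:z_j^r=s_jz_j^c\text{ whenever }s_j\ne0\}$, and let $P_s$ be the $G$-orthogonal projection onto $V_s$. The least squares estimate with signs $s$ is $\hat\theta_s=P_s\hat\theta_0$, and $\hat a_s$ denotes its first $p$ coordinates. For $s=\sgn(a)$, with $\sgn(0)=0$, it is called the oracle.
\end{definition}

Let $D_s$ be the $p\times2p$ matrix whose $j$th row is $(e_j^{-s_j})^T$ if $s_j\ne0$ and is zero otherwise. Then $I-D_s^TD_s$ is the Euclidean projection onto $V_s$. Consequently,
\begin{equation}\label{H}
 \hat\theta_s=\hat\theta_0-H_sD_s\hat\theta_0,\qquad H_s=(I-P_s)D_s^T,\qquad \|H_s\|\le\kappa^{-2}.
\end{equation}
The $j$th column of $H_s$ vanishes if $s_j=0$. Finally, let $\sg(x)=1$ for $x\ge0$ and $\sg(x)=-1$ for $x<0$, and put $s_j^*=\sg(a_j)$. Then $D_{s^*}\theta=0$ and $\ell_j^{s_j^*}(\theta)=\sqrt2|a_j|$.

\section{Properties of LSE for the multivariate model}
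We begin with an elementary bound that does not require (D). Denote the size of the bias by
\[
 B(a)=\left\|E(\hat a,\hat b,\hat\mu)-(a,b,\mu)\right\|.
\]

\begin{proposition}\label{prop:basic}
Assume (E), and let $S^c$ be invertible. Then the LSE exists, and for every $a$,
\[
 B(a)^2\le\frac{4(1+w)p\sigma^2}{n}\,\left\|(S^c)^{-1}\right\|\left(1+\|\overline{X^c}\|^2+\|\overline{X^r}\|^2\right).
\]
\end{proposition}

For $p=1$, bounded sample means and $S^c$ bounded away from zero, this gives the conclusion of \cite[Theorem 4]{SunLi} uniformly in $a$, at the rate $n^{-1/2}$. (In case iv of \cite[Theorem 3]{SunLi}, where neither half-space solution exists, the minimizer is $\hat a=0$.) The next theorem shows that the bound has the right order. The reason is that radii are nonnegative, so the upward biases of the $|\hat a_j|$ near zero accumulate in $\hat\mu$.

\begin{theorem}\label{thm:bias}
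Assume (D), (E), and $\overline{X_j^r}\ge\kappa$ for all $j$. Let the pairs $(\lambda_i,\eta_i)$ have a common law under which $\lambda_i$ and $\eta_i$ are independent, $\Var(\lambda_i)>0$, and $\mu+\eta_i\ge0$. There is $c_1>0$, depending only on $\kappa$ and this law, such that
\[
 c_1\frac{p}{\sqrt n}\le B(0)\le\sup_{a\in\R^p}B(a)\le C\sigma\frac{p}{\sqrt n}.
\]
In particular, the LSE is asymptotically unbiased uniformly in $a$ if and only if $p^2/n\to0$.
\end{theorem}

The proof shows that $E\sum_j|\hat a_j|$ is at least of order $p/\sqrt n$ at $a=0$. The formula in \cite[Proposition 2]{SunLi} gives $E|\hat a|=0$ there, so it cannot hold in general, and we do not use it.

Only small coefficients make the LSE differ appreciably from a linear unbiased estimator. To state this, define
\[
 \omega(t)=\sup_{\|f\|\le1}E\left[\langle f,\varepsilon\rangle^2\,\ind\{|\langle f,\varepsilon\rangle|\ge t\}\right]\le2\sigma^2 .
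\]
For identically distributed pairs with a fixed law, $\omega(t)\to0$ as $t\to\infty$, uniformly in $n$ (Lemma \ref{lem:ui}).

\begin{theorem}\label{thm:lse}
Assume (D) and (E). Then
\[
 \|E\hat\theta-\theta\|^2\le E\|\hat\theta-\hat\theta_{s^*}\|^2\le\frac Cn\sum_{j=1}^p\omega\left(c\sqrt n\,|a_j|\right).
\]
\end{theorem}

\section{An exactly unbiased estimator}
\subsection{Construction}
By (\ref{H}), the oracle improves on $\hat\theta_0$ by subtracting multiples of the statistics $\ell_j^{-s_j}(\hat\theta_0)$. These are centered when the signs are right, and a wrong sign creates bias. By (\ref{cone}), however, one of $\ell_j^+(\theta)$ and $\ell_j^-(\theta)$ always vanishes. We therefore multiply an estimate of $\ell_j^{-s_j}(\theta)$ by an independent statistic that has mean zero when $\ell_j^{s_j}(\theta)=0$ and is close to one when $\ell_j^{s_j}(\theta)$ is large. The product is centered for either sign. The following statistic plays this role.

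\begin{definition}
Given $W_1,\dots,W_{5m}\in\R$, let $t$ be the sample median of $W_{m+1},\dots,W_{5m}$. The soft sign of $W_1,\dots,W_{5m}$ is
\begin{equation}\label{psi}
 \Psi=
 \begin{cases}
 \displaystyle\frac1\pi\int_{\R}e^{-101m\xi^2}\,\mathrm{Im}\prod_{l=1}^m(1+\ii\xi W_l)\,\frac{d\xi}{\xi},&|t|\le5,\\[3ex]
 \displaystyle\sgn(t)\left[1-\prod_{l=1}^m\left(1-\frac{W_l}{t}\right)\right],&|t|>5.
 \end{cases}
\end{equation}
\end{definition}

In both cases,
\begin{equation}\label{multilinear}
 \Psi=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}\psi_I(t)\prod_{l\in I}W_l
\end{equation}
with bounded functions $\psi_I$. Thus $E\Psi=0$ for independent centered inputs. Lemma \ref{lem:sign} shows that, for inputs with a common mean and variances at most one, $\Psi$ is exponentially close to the sign of that mean.

Independent inputs are obtained by splitting the sample. Write $x_i^v=(1,X_i^v-\overline{X^v})\in\R^{p+1}$.

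\begin{definition}
A partition of $\{1,\dots,n\}$ into $q$ blocks is balanced if every block $I$ satisfies
\[
 \sum_{i\in I}x_i^v(x_i^v)^T\succeq\frac1{4q}\sum_{i=1}^nx_i^v(x_i^v)^T,\qquad v\in\{c,r\}.
\]
\end{definition}

This is a property of the design alone. By Lemma \ref{lem:partition}, every design satisfying (D) has balanced partitions with $q$ of order $n/p$. Fix a balanced partition into $35m$ blocks, where $m\ge2$, and a threshold $h\ge0$. The basic choice is $h=0$; a positive $h$ is used only to obtain efficiency at zero coefficients. Put $\tau^2=280m\sigma^2/(\kappa n)$.

\medskip\noindent
\textbf{Step 1.} Arrange the blocks in seven groups of $5m$ blocks. One group forms the fold $F_0$. The other six are labeled $(\alpha,g)$, with $\alpha\in\{1,2\}$ and $g\in\{1,2,3\}$. The three groups with first label $\alpha$ form the fold $F_\alpha$. For an affine function $f$ on $\R^{2p}$, let $\Psi_{\alpha,g}[f]$ be the soft sign of $f(\check\theta_1)/\tau,\dots,f(\check\theta_{5m})/\tau$. Here $\check\theta_l$ is the center and range estimate from the $l$th block of group $(\alpha,g)$.

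\medskip\noindent
\textbf{Step 2.} Fit the two separate regressions on $F_0$, and let $\check Y\in\R^{2n}$ contain their predictions at all $n$ design points. Let $\Pi_\alpha$ be the coordinate projection of $\R^{2n}$ onto the observations in $F_\alpha$. Set
\[
 Z^{(1)}=\hat\theta_0-M(\Pi_1-\Pi_2)(Y-\check Y),\qquad Z^{(2)}=\hat\theta_0+M(\Pi_1-\Pi_2)(Y-\check Y).
\]
Each $Z^{(\alpha)}$ is unbiased for $\theta$ and does not involve the responses in $F_\alpha$. Their average is exactly $\hat\theta_0$, which is why the splitting causes no first-order loss.

\medskip\noindent
\textbf{Step 3.} For each $\alpha$ and $j$, compute two sign estimates and a product:
\begin{align*}
 \hat s_j^{(\alpha)}&=\tfrac12\left(\sg\Psi_{\alpha,1}[z_j^c-h]+\sg\Psi_{\alpha,1}[z_j^c+h]\right),\qquad
 u_j^{(\alpha)}=\sg\Psi_{\alpha,2}[z_j^c],\\
 N_j^{(\alpha)}&=\Psi_{\alpha,3}[\ell_j^{u}]\cdot\ell_j^{-u}(Z^{(\alpha)}),\qquad\text{where }u=u_j^{(\alpha)}.
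\end{align*}
The estimator is
\begin{equation}\label{estimator}
 \tilde\theta=\hat\theta_0-\frac12\sum_{\alpha=1}^2H_{\hat s^{(\alpha)}}N^{(\alpha)}.
\end{equation}
We write $\tilde a=\tilde\theta^c$, and define $\tilde b,\tilde\mu$ by (\ref{intercepts}). No search over the $2^p$ sign patterns is involved.

\subsection{Unbiasedness and precision}
Our bounds are expressed through the exponent
\[
 \Phi_k(x)=k\log\left(1+\frac{nx^2}{k\sigma^2}\right),\qquad k\ge1 .
\]
It increases with $k$, while $\Phi_k/k$ decreases. In particular, $\log(1+nx^2/\sigma^2)\le\Phi_k(x)\le nx^2/\sigma^2$.

\begin{theorem}\label{thm:main}
Assume model (\ref{mod-c})--(\ref{mod-r}) and (D), and let $\tilde\theta$ be defined by (\ref{estimator}).

\textbf{i.} If the pairs $(\lambda_i,\eta_i)$ are independent, integrable and centered, then for all parameter values,
\[
 E\tilde a=a,\qquad E\tilde\theta^r=|a|,\qquad E\tilde b=b,\qquad E\tilde\mu=\mu .
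\]
This holds whatever value $\sigma>0$ is used in the construction.

\textbf{ii.} Under (E), for every $a$,
\[
 \Cov(\tilde\theta)\preceq\frac{C\sigma^2}{n}I,\qquad \Var(\tilde b)+\Var(\tilde\mu)\le\frac{Cp\sigma^2}{n}.
\]

\textbf{iii.} Under (E), for every $a$, with $s_j=\sgn(a_j)\ind\{|a_j|>h\}$,
\begin{equation}\label{upper}
 E\|\tilde\theta-\hat\theta_s\|^2\le\frac{C\sigma^2}{n}\sum_{j=1}^p\exp\left\{-c\,\Phi_m(|a_j|-h)\right\}.
\end{equation}

\textbf{iv.} There is $C_0=C_0(\kappa)$ such that, whenever $n\ge C_0p$, the required partition exists with $m\ge cn/p$. For this choice, (\ref{upper}) holds with $\Phi_{n/p}$ in place of $\Phi_m$.
\end{theorem}

For $h=0$, part iv is the bound (\ref{intro-rate}). Part ii shows that $\tilde\mu$ has mean squared error $O(p/n)$ at every $a$. By Theorem \ref{thm:bias}, that of $\hat\mu$ is at least of order $p^2/n$ at $a=0$.

The estimator is a bias correction of the LSE in the following sense. Suppose that $h=0$, all $a_j\ne0$, and
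\begin{equation}\label{separation}
 \frac1p\,\#\left\{j:|a_j|\le A\sigma/\sqrt n\right\}\to0\qquad\text{for every fixed }A>0 .
\end{equation}
For identically distributed error pairs with a fixed law and fixed $\sigma$, Theorems \ref{thm:lse} and \ref{thm:main} then give $E\|\tilde\theta-\hat\theta\|^2=o(p/n)$.

In general $\tilde\theta\notin\Theta$, and this is unavoidable. Every possible data set is an atom of some law in the model with $a=0$. A nonnegative unbiased estimator of $|a_j|$ would therefore vanish identically.

\section{Optimality among unbiased estimators}
Let $\mathcal P$ be the set of laws of $Y$ that satisfy (\ref{mod-c})--(\ref{mod-r}) for some $(a,b,\mu)$, with $2n$ independent centered errors of finite variance and with all $Y_i^r\ge0$. An estimator $T$ of $a$ is called unbiased if it is integrable with mean $a$ under every law in $\mathcal P$. It need not be linear. By Theorem \ref{thm:main}, $\tilde a$ is unbiased in this sense.

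\begin{theorem}\label{thm:lower}
Assume (D). Fix a law in $\mathcal P$ whose error variances lie in $[\kappa\sigma^2,\sigma^2]$, and put $s=\sgn(a)$. Let $T$ be an unbiased estimator that is square integrable under this law.

\textbf{i.} If each predictor has at most $k$ nonzero centers (one may always take $k=n$), then
\begin{equation}\label{lower}
 E\|T-\hat a_s\|^2\ge\frac{c\sigma^2}{n}\sum_{j:\,a_j\ne0}\exp\left\{-C\,\Phi_k(a_j)\right\}.
\end{equation}

\textbf{ii.} If $\Var(\lambda_i)=\sigma_\lambda^2$ and $\Var(\eta_i)=\sigma_\eta^2$ for all $i$, and $w=\sigma_\lambda^2/\sigma_\eta^2$, then
\[
 \Cov(T)=\Cov(\hat a_s)+\Cov(T-\hat a_s).
\]
\end{theorem}

For the design (\ref{example}) we may take $k=n/p$. Hence the bound (\ref{intro-rate}) is sharp over the designs satisfying (D), up to its two constants, for all $n\ge C_0p$ and all nonzero coefficients. It is sharp for every individual design when $p$ is bounded, since $\Phi_n\le p\,\Phi_{n/p}$. The same is true when all $|a_j|\le\sigma/\sqrt p$, since then $\Phi_n(a_j)\le2\Phi_{n/p}(a_j)$. In the setting of part ii, the mean squared distance to the oracle equals the excess risk over the oracle. This leads to the following conclusion.

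\begin{corollary}\label{cor}
Consider a sequence of problems as in Theorem \ref{thm:lower}.ii, with $\kappa,\sigma$ fixed, $n\to\infty$ and $n\ge C_0p$. Construct $\tilde a$ as in Theorem \ref{thm:main}.iv.

\textbf{i.} Suppose that all $a_j\ne0$. Unbiased estimators $T$ with $E\|T-a\|^2/E\|\hat a_s-a\|^2\to1$ exist if and only if (\ref{separation}) holds. In that case $\tilde a$, with $h=0$, is such an estimator.

\textbf{ii.} Suppose that $p$ and $a$ are fixed, with zero coefficients allowed, and take $h=n^{-1/4}$. There is $c_2>0$ such that, for all large $n$, every square integrable unbiased $T$ satisfies
\[
 \Cov(\tilde a)\preceq\Cov(T)+e^{-c_2\sqrt n}I .
\]
\end{corollary}

The variance ratio $w$ can be estimated without affecting unbiasedness. Suppose that $H_{\hat s^{(\alpha)}}$ is computed with a weight $\hat w_\alpha\in[\kappa,1/\kappa]$ obtained from group $(\alpha,1)$. Then parts i and ii of Theorem \ref{thm:main} remain true, and (\ref{upper}) acquires the additional term $Cp\sigma^2n^{-1}\max_\alpha E(\hat w_\alpha-w)^2$. This is shown at the end of the proof of that theorem.

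\section{Concluding remarks}
Least squares in $\KC$ is uniformly asymptotically unbiased only for $p=o(\sqrt n)$. Its bias can nevertheless be removed exactly for $p$ up to a constant fraction of $n$, without knowledge of the error law. The variance cost is governed by the coefficients near zero, and the order of its exponent is optimal over the designs considered.

The results have some limitations. The variance bounds require a known upper bound $\sigma^2$. The constants have not been optimized and the resulting $C_0$ is large, so we make no claim about numerical performance in small samples. Lemma \ref{lem:partition} is an existence statement, although any proposed partition is easy to check. Finally, for an individual dense design with growing $p$ and $|a_j|\gg\sigma/\sqrt p$, we locate the optimal exponent only between the orders $\Phi_{n/p}$ and $\Phi_n$.

\section{Appendix: Proofs}
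We will use the following consequence of the definition of $\omega$. If $\zeta$ is the larger absolute value of two linear forms in $\varepsilon$, each with a coefficient vector of norm at most $C/\sqrt n$, then
\begin{equation}\label{tail}
 E\left[\zeta^2\ind\{\zeta\ge t\}\right]\le\frac Cn\,\omega(c\sqrt n\,t).
\end{equation}
Below, $\mathbf X^v$ is the $n\times p$ matrix with rows $(X_i^v-\overline{X^v})^T$, and $\lambda,\eta\in\R^n$ are the two error vectors.

\subsection{Proof of Proposition \ref{prop:basic}}
\begin{proof}
After the intercepts are eliminated, $L$ is continuous and coercive in $a$, so a minimizer exists. Put
\[
 d=\left(\mathbf X^c(\hat a-a),\ \sqrt w\,\mathbf X^r(|\hat a|-|a|)\right),\qquad \varepsilon_w=(\lambda,\sqrt w\,\eta).
\]
Let $\Pi$ be the orthogonal projection onto the product of the column spaces of $\mathbf X^c$ and $\mathbf X^r$. Comparing the criterion at $\hat a$ and at $a$ gives $\|d\|^2\le2\langle\varepsilon_w,d\rangle\le2\|\Pi\varepsilon_w\|\,\|d\|$. Hence $E\|d\|^2\le4(1+w)p\sigma^2$, and
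\[
 E\|\hat a-a\|^2\le4(1+w)p\sigma^2\|(S^c)^{-1}\|/n .
\]
By (\ref{intercepts}),
\begin{equation}\label{int-bias}
 E\hat b-b=-\langle E\hat a-a,\overline{X^c}\rangle,\qquad E\hat\mu-\mu=-\langle E|\hat a|-|a|,\overline{X^r}\rangle .
\end{equation}
Since $\||\hat a|-|a|\|\le\|\hat a-a\|$, the result follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}
\begin{proof}
The upper bound follows from Proposition \ref{prop:basic} and (D). For the lower bound let $a=0$, and put $g=(\mathbf X^c)^T\lambda/n$ and $g'=w(\mathbf X^r)^T\eta/n$. Then $\hat a$ maximizes
\[
 Q(x)=2\langle g,x\rangle+2\langle g',|x|\rangle-x^TS^cx-w|x|^TS^r|x| .
\]
The two quadratic terms sum to at most $2\kappa^{-2}\|x\|^2$. Take $x=\kappa^2g/2$. Since $g'$ is centered and independent of $g$,
\[
 EQ(\hat a)\ge\frac{\kappa^2}{2}E\|g\|^2\ge\frac{\kappa^3\Var(\lambda_1)}{2}\cdot\frac pn .
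\]
On the other hand, with $\zeta_j=\max(|g_j|,|g'_j|)$ and any $A>0$,
\[
 Q(\hat a)\le\sum_j\left(4\zeta_j|\hat a_j|-\kappa\hat a_j^2\right)
 \le\frac{4A}{\sqrt n}\sum_j|\hat a_j|+\frac4\kappa\sum_j\zeta_j^2\,\ind\{\zeta_j\ge A/\sqrt n\}.
\]
By (\ref{tail}), the last term has expectation at most $C(p/n)\omega(cA)$. Lemma \ref{lem:ui} lets us choose $A$, depending only on $\kappa$ and the error law, so that this is at most $\kappa^3\Var(\lambda_1)p/(4n)$. Therefore
\[
 E\sum_j|\hat a_j|\ge\frac{\kappa^3\Var(\lambda_1)}{16A}\cdot\frac{p}{\sqrt n}.
\]
Finally, (\ref{int-bias}) gives $B(0)\ge\mu-E\hat\mu\ge\kappa E\sum_j|\hat a_j|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lse}}
\begin{proof}
Write $s=s^*$. The first inequality holds because $E\hat\theta_s=P_s\theta=\theta$. For the second, expand
\[
 \hat\theta_s=\sum_jx_je_j^{s_j},\qquad G(\hat\theta_0-\hat\theta_s)=\sum_jy_je_j^{-s_j}.
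\]
This is possible because the first vector lies in $V_s$ and the second is orthogonal to $V_s$. Both $x_j-\sqrt2|a_j|$ and $y_j$ are linear forms in $\varepsilon$ with coefficient vectors of norm at most $C/\sqrt n$. For any $z$,
\[
 \|\hat\theta_0-z\|_G^2=\|\hat\theta_0-\hat\theta_s\|_G^2+\|z-\hat\theta_s\|_G^2-2\sum_jy_j\ell_j^{-s_j}(z).
\]
Let $d_j$ be the length of the component of $\hat\theta-\hat\theta_s$ in the plane spanned by $e_j^+$ and $e_j^-$. Comparing $z=\hat\theta$ with $z=\sum_j\max(x_j,0)e_j^{s_j}\in\Theta$ gives
\[
 \kappa^2\sum_jd_j^2\le2\sum_jy_j\ell_j^{-s_j}(\hat\theta)+\kappa^{-2}\sum_jx_j^2\ind\{x_j<0\}.
\]
We always have $0\le\ell_j^{-s_j}(\hat\theta)\le d_j$. If $\ell_j^{-s_j}(\hat\theta)\ne0$, then $\ell_j^{s_j}(\hat\theta)=0$ by (\ref{cone}), and so $d_j\ge|x_j|$. It follows that
\[
 \frac{\kappa^2}{2}\sum_jd_j^2\le\sum_{j:\,d_j\ge|x_j|}\left(2|y_j|d_j-\frac{\kappa^2}{2}d_j^2\right)+\kappa^{-2}\sum_jx_j^2\ind\{x_j<0\}.
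\]
A term of the first sum on the right is at most $2y_j^2/\kappa^2$, and it can be positive only if $|x_j|\le d_j<4|y_j|/\kappa^2$. Put
\[
 \zeta_j=\max\left(\left|x_j-\sqrt2|a_j|\right|,\ 4|y_j|/\kappa^2\right).
\]
Each of the events $|x_j|<4|y_j|/\kappa^2$ and $x_j<0$ implies $\zeta_j\ge|a_j|/\sqrt2$. On the second event we also have $|x_j|\le\zeta_j$. Thus $\sum_jd_j^2\le C\sum_j\zeta_j^2\ind\{\zeta_j\ge|a_j|/\sqrt2\}$, and (\ref{tail}) gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We work with one fold $F_\alpha$ at a time and suppress $\alpha$. The three groups of this fold and the vector $Z$ are mutually independent. The vector $\hat s$ depends on group 1 only, and $u$ on group 2 only. The vector $N$ depends on groups 2 and 3 and on $Z$. In particular, $\hat s$ and $N$ are independent.

\medskip\noindent\textbf{Part i.}
By (\ref{multilinear}) and independence, $N_j$ is integrable, and
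\[
 EN_j=\sum_{\epsilon=\pm1}P(u_j=\epsilon)\,E\Psi_3[\ell_j^{\epsilon}]\cdot\ell_j^{-\epsilon}(\theta).
\]
If $\ell_j^{-\epsilon}(\theta)\ne0$, then $\ell_j^\epsilon(\theta)=0$ by (\ref{cone}). The inputs of $\Psi_3[\ell_j^\epsilon]$ are then independent and centered, so its mean is zero. Hence $EN=0$ and $E[H_{\hat s}N]=0$. This gives $E\tilde\theta=\theta$, and (\ref{intercepts}) gives the claim for the intercepts.

\medskip\noindent\textbf{Preliminary bounds.}
Assume (E) from now on. Since the partition is balanced, the linear map $\varepsilon\mapsto\check\theta_l-\theta$ has squared norm at most $140m/(\kappa n)$. Hence $\Cov(\check\theta_l)\preceq\tau^2I$. The Gram matrices of $F_0$ dominate $1/28$ of the full ones, so the map $\varepsilon\mapsto\check Y-EY$ has norm at most $\sqrt{28}$. Therefore
\begin{equation}\label{covZ}
 EZ=\theta,\qquad\Cov(Z)\preceq\frac{C\sigma^2}{n}I .
\end{equation}
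Let $f$ be affine with a gradient of norm one, and let $\epsilon\in\{\pm1\}$ satisfy $\epsilon f(\theta)\ge0$. Apply Lemma \ref{lem:sign} with $\vartheta=f(\theta)/\tau$, and use $\log(1+\gamma y)\ge\gamma\log(1+y)$ for $\gamma=\kappa/280$. We obtain
\begin{equation}\label{gate}
 \left(1+\frac{nf(\theta)^2}{\sigma^2}\right)E\left(\Psi_g[f]-\epsilon\right)^2\le C\rho(f(\theta)),\qquad\rho(x):=e^{-c\Phi_m(x)},
\end{equation}
where the constant in $\rho$ is now fixed. The function $\rho$ is even, decreasing in $|x|$, and at most one. In particular $E\Psi_g[f]^2\le C$. Since $\sg\Psi\ne\epsilon$ implies $|\Psi-\epsilon|\ge1$, and since $|a_j\pm h|\ge\big||a_j|-h\big|$, we get
\begin{equation}\label{signs}
 P(\hat s_j\ne s_j)\le C\rho(|a_j|-h),\qquad
 \left(a_j^2+\frac{\sigma^2}{n}\right)P(u_j\ne s_j^*)\le\frac{C\sigma^2}{n}\rho(a_j).
\end{equation}
In the boundary case $|a_j|=h$, the first bound is trivial.

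\medskip\noindent\textbf{Part ii.}
We first show that
\begin{equation}\label{covN}
 E[NN^T]\preceq\frac{C\sigma^2}{n}I .
\end{equation}
Fix $x\in\R^p$ and let $J=\{j:u_j\ne s_j^*\}$. Then $\langle x,N\rangle=R_1+R_2$, where
\[
 R_1=\Big\langle\sum_jx_j\Psi_3[\ell_j^{u_j}]\,e_j^{-u_j},\ Z-\theta\Big\rangle,\qquad
 R_2=\sqrt2\sum_{j\in J}x_j|a_j|\,\Psi_3[\ell_j^{-s_j^*}].
\]
Conditioning on the fold and using (\ref{covZ}) and (\ref{gate}) gives $ER_1^2\le C\sigma^2\|x\|^2/n$.

For $R_2$, consider the vectors $W_l=D_{s^*}\check\theta_l/\tau\in\R^p$ formed from the blocks of group 3. They are independent and centered, with $\Cov(W_l)\preceq I$. By (\ref{multilinear}),
\[
 \Psi_3[\ell_j^{-s_j^*}]=\sum_{I\ne\emptyset}\psi_I(t_j)\prod_{l\in I}W_{l,j},
\]
where the median $t_j$ depends only on the last $4m$ blocks. Condition on those blocks and on group 2. Products belonging to different sets $I$ are orthogonal, whatever their indices $j$. For a fixed $I\ne\emptyset$ and $y\in\R^p$, conditioning on all but one of the $W_l$, $l\in I$, shows that
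\[
 E\Big(\sum_jy_j\prod_{l\in I}W_{l,j}\Big)^2\le\|y\|^2 .
\]
Since $J$ is independent of the $t_j$, it follows that
\[
 ER_2^2\le2\sum_jx_j^2a_j^2\,P(j\in J)\,E\sum_I\psi_I(t_j)^2 .
\]
The last expectation is the second moment of the soft sign when its first $m$ inputs are replaced by independent symmetric random signs. It is at most $C$ by Lemma \ref{lem:sign} with $\vartheta=0$. Now (\ref{signs}) gives $ER_2^2\le C\sigma^2\|x\|^2/n$, which proves (\ref{covN}).

The matrix $H_{\hat s}$ has norm at most $\kappa^{-2}$ and is independent of $N$. Hence each of the three terms in (\ref{estimator}) has covariance at most $C\sigma^2I/n$, and so does their sum. The bound for the intercepts follows from (\ref{intercepts}) and $\|\overline{X^v}\|^2\le p/\kappa$.

\medskip\noindent\textbf{Part iii.}
Put $U=D_{s^*}Z$, so that $EU_j^2\le C\sigma^2/n$ by (\ref{covZ}). Since $s_j\in\{0,s_j^*\}$, we have $H_sD_sZ=H_sU$. By (\ref{H}) and the identity $\hat\theta_0=(Z^{(1)}+Z^{(2)})/2$, the difference $\hat\theta_s-\tilde\theta$ is the average over the two folds of
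\begin{equation}\label{split}
 (H_{\hat s}-H_s)N+H_s(N-U).
\end{equation}

Suppose that $s'$ differs from $s$ in $d$ places. Then $V_s\cap V_{s'}$ has codimension at most $d$ in each of $V_s$ and $V_{s'}$, so $P_s-P_{s'}$ has rank at most $2d$. Also $D_s-D_{s'}$ has rank at most $d$. Thus $H_{s'}-H_s$ has rank at most $3d$, and $\|H_{s'}-H_s\|_F^2\le12\kappa^{-4}d$. By independence, (\ref{covN}) and (\ref{signs}),
\[
 E\|(H_{\hat s}-H_s)N\|^2\le\frac{C\sigma^2}{n}E\|H_{\hat s}-H_s\|_F^2\le\frac{C\sigma^2}{n}\sum_j\rho(|a_j|-h).
\]

The second term of (\ref{split}) involves only the indices with $|a_j|>h$. On the event $u_j=s_j^*$ we have $N_j-U_j=(\Psi_3[\ell_j^{s_j^*}]-1)U_j$. This event contributes at most $C\sigma^2\rho(a_j)/n$ to $E(N_j-U_j)^2$, by (\ref{gate}). Given $u_j\ne s_j^*$, the second moment of $N_j-U_j$ is at most $C(a_j^2+\sigma^2/n)$. By (\ref{signs}), this event also contributes at most $C\sigma^2\rho(a_j)/n$. Hence
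\[
 E\|H_s(N-U)\|^2\le\frac{C\sigma^2}{n}\sum_{j:\,|a_j|>h}\rho(a_j)\le\frac{C\sigma^2}{n}\sum_j\rho(|a_j|-h),
\]
and (\ref{upper}) follows.

\medskip\noindent\textbf{Part iv.}
Take $C_0=2^{20}\kappa^{-2}$ and $m=\lfloor2^{-19}\kappa^2n/p\rfloor\ge2$. Lemma \ref{lem:partition} applies with $q=35m$. Moreover, $\Phi_m\ge(mp/n)\Phi_{n/p}\ge c\,\Phi_{n/p}$.

\medskip\noindent\textbf{Estimated weight.}
Neither $\hat\theta_0$ nor $N$ involves $w$. Parts i and ii used only that $H_{\hat s}$ is bounded and depends on group 1, so they remain valid with $\hat w$. If the columns of $O$ are an orthonormal basis of $V_{s'}$, then $P_{s'}=O(O^TGO)^{-1}O^TG$. Hence $H_{s'}$ is $C$-Lipschitz in $w\in[\kappa,1/\kappa]$ in operator norm, uniformly in $s'$. Replacing $w$ by $\hat w$ therefore adds to (\ref{split}) a term with second moment at most $Cp\sigma^2E(\hat w-w)^2/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
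\begin{proof}
Put $\Xi=T-\hat a_s$, which is centered, and let $v_l=\Var(\varepsilon_l)$ for $l=1,\dots,2n$. By truncating, centering and rescaling $\varepsilon_l$, we can choose the functions $\phi_l$ of Lemma \ref{lem:tilt} so that $\phi_l(\varepsilon_l)$ is arbitrarily close to $\varepsilon_l/v_l$ in $L_2$.

\medskip\noindent\textbf{Part i.}
Let $J=\{j:a_j\ne0\}$. Take $y\in\R^p$ supported on $J$, and put $z=H_sy$. Then $D_sz=y$, so $\|z\|\ge\|y\|$. The vector $Gz$ is orthogonal to $V_s$. It is thus a combination of the $e_j^{-s_j}$, $j\in J$, and its two halves have the same length. Consequently,
\[
 \|z^c\|\ge\kappa\|S^cz^c\|=\kappa\|Gz\|/\sqrt2\ge\kappa^3\|y\|/\sqrt2 .
\]
So there is a $p\times p$ matrix $K$ with $\|K\|\le C$ such that $K(H_sy)^c=y$ for all such $y$.

Fix $j\in J$. Change the single coefficient $a_j$ to $a_j'=-s_j(|a_j|+\sigma/\sqrt n)$, and keep all other parameters. The only nonzero coordinate of $D_s\theta'$ is the $j$th, and it equals $\sqrt2|a_j'|$. Since $(I-P_s)\theta'=H_sD_s\theta'$, Lemma \ref{lem:tilt} gives
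\[
 E[(K\Xi)_j\Lambda]=\sqrt2|a_j'|\ge\sqrt2\,\sigma/\sqrt n .
\]
Apply the Cauchy--Schwarz inequality and let $\phi_l(\varepsilon_l)\to\varepsilon_l/v_l$. This yields
\[
 E(K\Xi)_j^2\ge\frac{2\sigma^2}{n}\prod_{l=1}^{2n}\left(1+\Delta_l^2/v_l\right)^{-1}.
\]
The entries of $\Delta$ are $-s_j(2|a_j|+\sigma/\sqrt n)X_{j,i}^c$ for the centers and $\sigma X_{j,i}^r/\sqrt n$ for the radii. By (D), $\sum_i(X_{j,i}^c)^2$ and $\sum_i(X_{j,i}^r)^2$ are at most $2n/\kappa$. Hence
\[
 \sum_l\log\left(1+\frac{\Delta_l^2}{v_l}\right)\le C+\sum_{i=1}^n\log\left(1+\frac{8a_j^2(X_{j,i}^c)^2}{\kappa\sigma^2}\right)\le C+C\,\Phi_k(a_j).
\]
The last step uses concavity of the logarithm over the at most $k$ nonzero terms, the inequality $\log(1+Cy)\le C\log(1+y)$ for $C\ge1$, and the monotonicity of $\Phi_k$ in $k$. Summing over $j\in J$ and using $\|K\Xi\|\le C\|\Xi\|$ proves (\ref{lower}).

\medskip\noindent\textbf{Part ii.}
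For $t>0$, consider the following changes of parameter, one at a time: add $t$ to $b$; add $t$ to $\mu$; add $ts_j$ to a nonzero $a_j$; replace a zero $a_j$ by $t$ or by $-t$. Each is allowed in Lemma \ref{lem:tilt}, keeps $\theta'$ in $V_s$, and changes $EY$ by $t\Delta^0$ for a fixed vector $\Delta^0$. Therefore
\[
 E\Big[\Xi\prod_l\left(1+t\Delta_l^0\phi_l(\varepsilon_l)\right)\Big]=0\qquad\text{for all }t>0 .
\]
The coefficient of $t$ in this polynomial vanishes. Passing to the limit in the $\phi_l$ gives
\begin{equation}\label{orth}
 E\Big[\Xi\sum_l\Delta_l^0\varepsilon_l/v_l\Big]=0 .
\end{equation}
The vectors $\Delta^0$ span the mean space of the linear model with slopes in $V_s$ and free intercepts. For $w=\sigma_\lambda^2/\sigma_\eta^2$, the estimate $\hat\theta_s$ is the generalized least squares estimate in that model. So every coordinate of $\hat a_s-a$ is a linear combination of the sums appearing in (\ref{orth}). Thus $\Xi$ and $\hat a_s$ are uncorrelated, as claimed.
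\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let the columns of $O$ be an orthonormal basis of $V_s$. Then $\Cov(\hat\theta_s)=n^{-1}\sigma_\lambda^2\,O(O^TGO)^{-1}O^T$, and the diagonal entries of $OO^T$ are $1/2$ or $1$. Hence $E\|\hat a_s-a\|^2$ lies between $cp\sigma^2/n$ and $Cp\sigma^2/n$. In the setting of part i, Theorems \ref{thm:main} and \ref{thm:lower} therefore give
\[
 \frac{E\|T-a\|^2}{E\|\hat a_s-a\|^2}\ge1+\frac cp\sum_je^{-Cna_j^2/\sigma^2},\qquad
 1\le\frac{E\|\tilde a-a\|^2}{E\|\hat a_s-a\|^2}\le1+\frac Cp\sum_j\left(1+\frac{na_j^2}{\sigma^2}\right)^{-c}.
\]
Each of the two averages tends to zero if and only if (\ref{separation}) holds.

In part ii, for large $n$ the sign vector in Theorem \ref{thm:main}.iii is $\sgn(a)$, and $\big||a_j|-h\big|\ge h$ for all $j$. Also $\Phi_{n/p}(h)\sim\sqrt n/\sigma^2$. Hence $E\|\tilde a-\hat a_s\|^2\le e^{-c_2\sqrt n}$ for large $n$. It remains to apply Theorem \ref{thm:lower}.ii to both $\tilde a$ and $T$.
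\end{proof}

\section{Appendix II: Lemmas}
\begin{lemma}\label{lem:ui}
If the pairs $(\lambda_i,\eta_i)$ are independent with a fixed centered, square integrable law, then $\omega(t)\to0$ as $t\to\infty$, uniformly in $n$.
\end{lemma}
\begin{proof}
Write $\varepsilon=\varepsilon'+\varepsilon''$, where the entries of $\varepsilon'$ are those of $\varepsilon$ truncated at a fixed level and then centered. For $\|f\|\le1$, put $x=\langle f,\varepsilon'\rangle$ and $y=\langle f,\varepsilon''\rangle$. Then $Ex^4$ is bounded in terms of the truncation level alone, and $Ey^2\le2\max_l\Var(\varepsilon_l'')$. Moreover,
\[
 (x+y)^2\ind\{|x+y|\ge t\}\le16x^4/t^2+4y^2 .
\]
Let $t$ tend to infinity first, and then the truncation level.
\end{proof}

The next lemma uses a theorem of Kyng, Luh and Song \cite[Corollary 1.6]{KLS}, which refines that of Marcus, Spielman and Srivastava \cite{MSS}: for any finite family of vectors $y_i\in\R^d$, there are signs $\epsilon_i\in\{\pm1\}$ such that
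\begin{equation}\label{kls}
 \Big\|\sum_i\epsilon_iy_iy_i^T\Big\|\le4\Big\|\sum_i(y_iy_i^T)^2\Big\|^{1/2}.
\end{equation}
Repeated halving with such bounds is a known device; see \cite{NOU}.

\begin{lemma}\label{lem:partition}
Under (D), a balanced partition into $q$ blocks exists for every integer $1\le q\le2^{-13}\kappa^2n/p$.
\end{lemma}
\begin{proof}
Let $A^v=\sum_ix_i^v(x_i^v)^T=n\,\mathrm{diag}(1,S^v)$, and put
\[
 y_i=\left((A^c)^{-1/2}x_i^c,\ (A^r)^{-1/2}x_i^r\right),\qquad \Sigma_I=\sum_{i\in I}y_iy_i^T,\qquad \Sigma=\Sigma_{\{1,\dots,n\}} .
\]
By (D), $\|y_i\|^2\le\gamma:=4p/(\kappa^2n)$. The two diagonal blocks of $\Sigma$ are identity matrices, so $\|\Sigma\|\le2$. We claim that, whenever $2^k\gamma\le2^{-10}$, there is a partition into $2^k$ sets $I$ with
\[
 \|2^k\Sigma_I-\Sigma\|\le16\sqrt{2^k\gamma}\le\tfrac12 .
\]
This is trivial for $k=0$. If it holds for $k$, then $\|\Sigma_I\|\le\frac52\,2^{-k}$. Split $I$ according to the signs in (\ref{kls}). Each of the two parts $I'$ satisfies $\|2\Sigma_{I'}-\Sigma_I\|\le4\sqrt{\gamma\|\Sigma_I\|}$, and so
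\[
 \|2^{k+1}\Sigma_{I'}-\Sigma\|\le\left(16+4\sqrt{5/2}\right)\sqrt{2^k\gamma}\le16\sqrt{2^{k+1}\gamma}.
\]
This proves the claim. Now choose $k$ with $q\le2^k<2q$, so that $2^k\gamma\le2^{-10}$. Both diagonal blocks of each $\Sigma_I$ have smallest eigenvalue at least $2^{-k-1}\ge1/(4q)$. Merging sets until $q$ remain preserves this property and gives a balanced partition.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $m\ge2$, and let $W_1,\dots,W_{5m}$ be independent with common mean $\vartheta$ and variances at most one. If $\epsilon\in\{\pm1\}$ and $\epsilon\vartheta\ge0$, then, with absolute constants,
\[
 (1+m\vartheta^2)\,E(\Psi-\epsilon)^2\le C(1+\vartheta^2)^{-cm}.
\]
\end{lemma}
\begin{proof}
Since $\Psi$ is an odd function of its inputs, we may assume $\vartheta\ge0$ and $\epsilon=1$.

\emph{The median.} Put $d=t-\vartheta$. If $|d|\ge y$, then at least $2m$ of the last $4m$ inputs are at distance at least $y$ from $\vartheta$. By Chebyshev's inequality,
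\begin{equation}\label{med1}
 P(|d|\ge y)\le\binom{4m}{2m}y^{-4m}\le(2/y)^{4m}.
\end{equation}
Integration gives $E[d^{2m}\ind\{|d|\ge y\}]\le2(16/y^2)^m$. Since $1+d^2\le\frac54d^2$ for $|d|\ge2$,
\begin{equation}\label{med2}
 E\left[(1+d^2)^m\ind\{|d|\ge y\}\right]\le2(20/y^2)^m\quad(y\ge2),\qquad E(1+d^2)^m\le3\cdot5^m .
\end{equation}

\emph{The case $|t|>5$.} Let $R=\prod_{l\le m}(1-W_l/t)$. Then $\Psi-1=-R$ if $t>5$, and $\Psi-1=R-2$ if $t<-5$. Also $E[R^2\mid t]\le((1+d^2)/t^2)^m$. Hence
\begin{equation}\label{branch1}
 E[(\Psi-1)^2\mid t]\le2\left(\frac{1+d^2}{t^2}\right)^m+8\cdot\ind\{t<-5\}.
\end{equation}

\emph{The case $|t|\le5$.} Denote the first expression in (\ref{psi}) by $\Psi_0$; it is independent of $t$. Put $\beta=101$ and
\[
 F(z)=e^{-\beta mz^2}\prod_{l=1}^m(1+\ii zW_l).
\]
This function is entire, $F(0)=1$, and $F(-\xi)=\overline{F(\xi)}$ for real $\xi$. Thus $\pi\ii\,\Psi_0$ is the principal value of $\int_\R F(\xi)\,d\xi/\xi$. Shifting the contour upward gives, for every $\gamma>0$,
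\[
 \Psi_0-1=\frac1{\pi\ii}\int_{\R+\ii\gamma}\frac{F(z)}{z}\,dz .
\]
The statistic does not depend on $\gamma$, so we are free to choose $\gamma$ according to the unknown $\vartheta$. For $z=\xi+\ii\gamma$,
\begin{equation}\label{factor}
 E|1+\ii zW_l|^2\le1-2\gamma\vartheta+|z|^2(1+\vartheta^2).
\end{equation}
Suppose that $\vartheta\le10$, so that $1+\vartheta^2\le\beta$. Then
\[
 \left(E|F(z)|^2\right)^{1/2}\le\exp\left(-\tfrac12\beta m\xi^2+\tfrac32\beta m\gamma^2-m\gamma\vartheta\right).
\]
Minkowski's inequality and $|z|\ge\gamma$ give
\[
 \left(E(\Psi_0-1)^2\right)^{1/2}\le\frac1{\pi\gamma}\sqrt{\frac{2\pi}{\beta m}}\,\exp\left(\tfrac32\beta m\gamma^2-m\gamma\vartheta\right).
\]
For $\gamma=\vartheta/(3\beta)+(\beta m)^{-1/2}$, the right side is at most $\sqrt{2/\pi}\,e^{3/2}e^{-m\vartheta^2/(6\beta)}$. If instead $\vartheta>10$, we bound (\ref{factor}) by $(\vartheta^2/100)(1+\beta|z|^2)$ and repeat the calculation with $\gamma=(\beta m)^{-1/2}$. Since $\sqrt{2/\pi}\,e^{3/2}<4$,
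\begin{equation}\label{branch2}
 E(\Psi_0-1)^2\le
 \begin{cases}
 16\,e^{-m\vartheta^2/303},&\vartheta\le10,\\
 16\,(\vartheta^2/100)^m,&\vartheta>10.
 \end{cases}
\end{equation}

\emph{Combining the bounds.} If $\vartheta\le10$, then (\ref{med1})--(\ref{branch1}) and (\ref{branch2}) give
\[
 E(\Psi-1)^2\le16e^{-m\vartheta^2/303}+6\cdot5^{-m}+8(2/5)^{4m}\le30e^{-m\vartheta^2/303}.
\]
The claim follows, because $(1+m\vartheta^2)e^{-m\vartheta^2/606}\le606$ and $e^{-m\vartheta^2/606}\le(1+\vartheta^2)^{-m/606}$.

If $\vartheta>10$, we distinguish the event $|d|<\vartheta/2$, on which $t>\vartheta/2>5$, from its complement. The same inequalities give
\begin{align*}
 E(\Psi-1)^2&\le6\left(\frac{20}{\vartheta^2}\right)^m+4\left(\frac{80}{25\vartheta^2}\right)^m+\left[8+16\left(\frac{\vartheta^2}{100}\right)^m\right]\left(\frac4\vartheta\right)^{4m}\\
 &\le34\left(\frac{20}{\vartheta^2}\right)^m .
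\end{align*}
In this range $20/\vartheta^2\le\min\{1/5,(1+\vartheta^2)^{-1/3}\}$. As $m-1\ge m/2$,
\[
 (1+m\vartheta^2)\left(\frac{20}{\vartheta^2}\right)^m\le40m\left(\frac{20}{\vartheta^2}\right)^{m/2}\le40m\,5^{-m/4}(1+\vartheta^2)^{-m/12}.
\]
The factor $m\,5^{-m/4}$ is bounded, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:tilt}
Assume (D). Fix a law in $\mathcal P$ with parameter $(a,b,\mu)$ and positive error variances. Let $(a',b',\mu')$ satisfy $|a_j'|\ge|a_j|$ for all $j$ and $\mu'\ge\mu$. Put $\theta'=(a',|a'|)$, and let $\Delta\in\R^{2n}$ be the resulting change in $EY$. Let $\phi_l$ be bounded Borel functions with $E\phi_l(\varepsilon_l)=0$ and $E[\varepsilon_l\phi_l(\varepsilon_l)]=1$, and put
\[
 \Lambda=\prod_{l=1}^{2n}\left(1+\Delta_l\phi_l(\varepsilon_l)\right).
\]
Then every unbiased $T$ satisfies $E[(T-\hat a_s)\Lambda]=((I-P_s)\theta')^c$ for every $s$.
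\end{lemma}
\begin{proof}
Multiply the law of the $l$th coordinate of $Y$ by the $l$th factor of $\Lambda$. The result is a signed measure $\nu_l$ with total mass one and first moment $m_l=(EY)_l+\Delta_l$. Its variation has a finite second moment. For a radius coordinate, $\nu_l$ is supported on $[0,\infty)$, and $m_l\ge(EY)_l>0$ because the radius is nonnegative and nondegenerate.

Add point masses to the negative part of $\nu_l$ so as to obtain a nonzero finite positive measure $\pi_l$ with barycenter $m_l$. We can place them at $m_l\pm1$ for a center, and at $0$ and $2m_l$ for a radius. Then $\nu_l+\pi_l$ is also a positive measure with barycenter $m_l$. Hence $\nu_l=(\nu_l+\pi_l)-\pi_l$ is an affine combination of two probability measures with mean $m_l$ and finite variance. For a radius, both are supported on $[0,\infty)$.

Expanding the product, $\bigotimes_l\nu_l$ is a finite affine combination of laws in $\mathcal P$ with parameter $(a',b',\mu')$. Under each of them, $T-\hat a_s$ is integrable with mean $a'-(P_s\theta')^c$. The same value is therefore obtained under $\bigotimes_l\nu_l$, which is the assertion.
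\end{proof}

\end{document}
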